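# A short proof that the Lie–Trotter retraction is second order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absil and Oseledets showed that the Lie–Trotter (KSL) retraction on the manifold of real $m\times n$ matrices of rank $r$ is a second-order retraction, and that along each tangent direction it agrees with the orthographic retraction up to $O(t^3)$ as the step size $t$ tends to zero. We give a short, self-contained proof. For small $t$, one orthogonal projection applied to one matrix factorization expresses the difference between the two retractions exactly, as $t^3$ times a bounded matrix.

**Key words:** Fixed-rank manifold; second-order retraction; orthographic retraction; Lie–Trotter splitting; projector splitting

## 1 Introduction

Let $0<r<\min(m,n)$ be integers, and let
$$\mathcal M_r=\{X\in\mathbb R^{m\times n}:\operatorname{rank}(X)=r\}.$$
Optimization methods on $\mathcal M_r$ typically move from a point $X$ in a tangent direction $\dot X$ along a curve $t\mapsto R(X,t\dot X)$, where $R$ is a retraction [AMS08]. From the projector-splitting integrator of Lubich and Oseledets [LO14], Absil and Oseledets obtained the *Lie–Trotter retraction* $R$. They proved [AO15, Theorem 3.3] that
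$$R(X,t\dot X)=R_{\rm ortho}(X,t\dot X)+O(t^3)\qquad(t\to0),$$
where $R_{\rm ortho}$ is the orthographic retraction, and hence that $R$ is second order.

Their proof is the only one we know of. It first finds the differential of $R$ by differentiating polar decompositions through the three substeps of the integrator. It then combines a Taylor expansion of $R$ with the exactness theorem [LO14, Theorem 4.1], and concludes with the second-order property of $R_{\rm ortho}$ from [AM12]. The closest later work is by Séguin, Ceruti and Kressner [SCK24, §3.3.1]. They quote the theorem from [AO15] and prove its analogue for a different retraction, called KLS. They compute the difference between that retraction and $R_{\rm ortho}$, differentiate it, and appeal to [AM12].

This note proves the theorem by a direct matrix computation, with no derivatives of the factors and no appeal to the results just listed. The idea is as follows. The Lie–Trotter retraction projects $X+t\dot X$ orthogonally onto a certain column space. The orthographic retraction adds a normal term of size $t^2$ to $X+t\dot X$, and the sum lies in that same column space. The two therefore differ by the projection of the normal term, and this projection supplies a third factor $t$.

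The closed forms of both retractions are known; we credit and reprove them below. Comparing explicit formulas is also the approach of [SCK24] for KLS. Our contribution is the short derivation of the theorem through the exact identity (9).

Section 2 fixes notation, Section 3 contains the proof, and Section 4 adds a few comments.

## 2 Background and preliminaries

### 2.1 The low-rank manifold

We use the standard description of $\mathcal M_r$ as an embedded submanifold of $\mathbb R^{m\times n}$ with the Frobenius inner product; see [Van13, §2.1] or [AO15, §2.1]. A point is written $X=USV^\top$, where $U$ and $V$ have $r$ orthonormal columns and $S$ is invertible. The tangent vectors at $X$ are the matrices
$$\dot X=U\dot SV^\top+U_pV^\top+UV_p^\top,\qquad U^\top U_p=0,\quad V^\top V_p=0, \tag{1}$$
and the normal space is
$$\mathrm T_X^\perp\mathcal M_r=\{N\in\mathbb R^{m\times n}:U^\top N=0,\ NV=0\}. \tag{2}$$

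### 2.2 Retractions on manifolds

A *retraction* is a smooth map $R$ into $\mathcal M_r$, defined on a neighborhood of the zero section of the tangent bundle, such that every curve $\gamma(t)=R(X,t\dot X)$ satisfies $\gamma(0)=X$ and $\gamma'(0)=\dot X$. It is *second order* if, in addition, $\gamma''(0)$ is always normal at $X$.

## 3 The two retractions

Given $X$ and a tangent vector $\dot X$ as in (1), we write, for $t\in\mathbb R$,
$$A=X+t\dot X,\qquad M=S+t\dot S,\qquad K=AV=UM+tU_p. \tag{3}$$
We consider those $t$ for which $M$ is invertible; these include all sufficiently small $t$. Then $K$ has rank $r$, because $U^\top K=M$.

### 3.1 Orthographic retraction

By definition, $R_{\rm ortho}(X,t\dot X)$ is the point of $(A+\mathrm T_X^\perp\mathcal M_r)\cap\mathcal M_r$ closest to $A$. Its closed form is known from [AM12, §4.4] and [AO15, §3.2].

**Lemma 3.1.** *If $M$ is invertible, then $N:=U_pM^{-1}V_p^\top$ is normal at $X$, and*
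$$R_{\rm ortho}(X,t\dot X)=A+t^2N=K\,(V^\top+tM^{-1}V_p^\top). \tag{4}$$

*Proof.* Normality follows from (1) and (2). The second equality in (4) holds because $A=KV^\top+tUV_p^\top$ and $KM^{-1}=U+tU_pM^{-1}$. Call the common value $Y$. It has $K$ as a left factor and satisfies $YV=K$, so it has rank $r$ and belongs to the intersection.

Any other point $Y'$ of the intersection has rank $r$ and satisfies $Y'V=K$, so its column space is also that of $K$. Thus $Y'-Y=KC$ for some $C$. This difference is normal, so $0=U^\top KC=MC$, and $Y'=Y$. ∎

### 3.2 Lie–Trotter retraction

For $X=USV^\top$ and any $Z\in\mathbb R^{m\times n}$, the Lie–Trotter extended retraction [AO15, §3.7] is defined by the three substeps
$$U_1\hat S_1=US+ZV,\qquad \tilde S_0=\hat S_1-U_1^\top ZV,\qquad V_1S_1^\top=V\tilde S_0^\top+Z^\top U_1, \tag{5}$$
where $U_1$ and $V_1$ have $r$ orthonormal columns, followed by
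$$R(X,Z)=U_1S_1V_1^\top. \tag{6}$$
The Lie–Trotter retraction is the restriction of $R$ to tangent vectors $Z$.

Formula (7) below is implicit in the proof of [LO14, Theorem 4.1]. It appears as a two-step algorithm in [KO16, (6.8)]; see also [ZH26, §2].

**Lemma 3.2.** *Let $\mathcal D$ be the set of $(X,Z)\in\mathcal M_r\times\mathbb R^{m\times n}$ for which $(X+Z)V$ has rank $r$. On $\mathcal D$,*
$$R(X,Z)=P\,(X+Z), \tag{7}$$
*where $P$ is the orthogonal projector onto the column space of $(X+Z)V$. The set $\mathcal D$ is open and contains every $(X,0)$, and $R:\mathcal D\to\mathcal M_r$ is well defined and smooth.*

*Proof.* The first substep reads $U_1\hat S_1=(X+Z)V$, so $U_1U_1^\top=P$. The second gives $\tilde S_0=U_1^\top US$, and the third gives $S_1V_1^\top=U_1^\top(X+Z)$. This proves (7).

The column space of $(X+Z)V$ is the image under $X+Z$ of the row space of $X$, so neither $\mathcal D$ nor $R$ depends on the factorizations chosen. The matrix $R(X,Z)$ has rank $r$, since $P$ and $R(X,Z)V=(X+Z)V$ both do. Also $(X,0)\in\mathcal D$, since $XV=US$.

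Finally, fix $(X_0,Z_0)\in\mathcal D$ with $X_0=U_0S_0V_0^\top$, and put
$$B=(X+Z)X^\top U_0=(X+Z)V\,(S^\top U^\top U_0).$$
This $m\times r$ matrix is polynomial in $(X,Z)$. It has rank $r$ at $(X_0,Z_0)$, hence on a neighborhood. That neighborhood lies in $\mathcal D$, and on it $P=B(B^\top B)^{-1}B^\top$ is smooth. ∎

### 3.3 Analysis

**Theorem 3.3** (second-order property). *For every $X\in\mathcal M_r$ and every tangent vector $\dot X$ at $X$,*
$$R(X,t\dot X)=R_{\rm ortho}(X,t\dot X)+O(t^3)\qquad(t\to0), \tag{8}$$
*and $R$ is a second-order retraction. More precisely, whenever $M=S+t\dot S$ is invertible,*
$$R_{\rm ortho}(X,t\dot X)-R(X,t\dot X)=t^3\,K(K^\top K)^{-1}U_p^\top N, \tag{9}$$
*with $K=UM+tU_p$ and $N=U_pM^{-1}V_p^\top$.*

*Proof.* Let $Y=R_{\rm ortho}(X,t\dot X)$. Here $P=K(K^\top K)^{-1}K^\top$, so (4) gives $PY=Y$. Since $U^\top N=0$, (3) gives $K^\top N=tU_p^\top N$. Hence, by (7) and (4),
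$$Y-R(X,t\dot X)=P(Y-A)=t^2PN=t^3K(K^\top K)^{-1}U_p^\top N.$$
This is (9). It implies (8), because $K\to US$ and $M\to S$ as $t\to0$. Together, (8) and (4) give
$$R(X,t\dot X)=X+t\dot X+t^2\,U_pS^{-1}V_p^\top+O(t^3).$$
As $R$ is smooth near the zero section, this curve has initial position $X$, velocity $\dot X$, and acceleration $2U_pS^{-1}V_p^\top$, which is normal by (2). ∎

## 4 Concluding comments

The same computation recovers the *extended* retraction property [AO15, Proposition 3.1], which is an input to the original proof. Write $Z=\dot X+Z_\perp$ with $\dot X$ tangent and $Z_\perp$ normal. Since $Z_\perp V=0$, the steps $tZ$ and $t\dot X$ have the same projector $P$. Moreover $K^\top Z_\perp=tU_p^\top Z_\perp$, so
$$R(X,tZ)=R(X,t\dot X)+tPZ_\perp=X+t\dot X+O(t^2).$$

The exponent in (8) cannot be raised in general. For $X=\begin{bmatrix}1&0\\0&0\end{bmatrix}$ and $\dot X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$,
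$$R_{\rm ortho}(X,t\dot X)=\begin{bmatrix}1\\t\end{bmatrix}\begin{bmatrix}1&t\end{bmatrix},\qquad R(X,t\dot X)=\begin{bmatrix}1\\t\end{bmatrix}\begin{bmatrix}1&\dfrac{t}{1+t^2}\end{bmatrix}.$$

Two ideas in the proof have earlier counterparts. The observation $PY=Y$ is the mechanism behind the exactness theorem of [LO14]; here it is read off the factorization (4). Also, $R(X,t\dot X)$ and $R_{\rm ortho}(X,t\dot X)=KM^{-1}U^\top A$ are an orthogonal and an oblique projection of $A$ onto the same column space. This pairing is familiar from comparisons of the randomized SVD with the generalized Nyström approximation [Nak20].
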